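# Margin-Triggered Compression under Noise: Least Favourable Pairs and Hinge-Loss Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

MDL-PA assigns a document to the class whose compressor codes it most briefly, and appends it to the true class's dictionary whenever the code-length margin is below $\rho$. We analyze this rule on noisy data.

First take two classes, an i.i.d. stream over finitely many documents that each occur with both labels, and any compressor that learns the document frequencies of its dictionary. The rule then ascends an explicit potential. Its dictionaries approach least favourable pairs, in the sense of robust testing, and its classifier approaches clipped likelihood-ratio tests. The threshold can be badly wrong: for every $\rho>0$ there is a stream with Bayes error near 0 on which the error is almost $1/2$ or worse. Padding the dictionaries to equal length restores Bayes consistency.

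Padding also makes misspecified compressors minimize the hinge loss. For codes on $d$ fixed phrases, with margin and prior tuned to the horizon $T$, the regret against bounded linear classifiers is $O(\sqrt{dT})$ on every stream, which is the optimal order. For Markov, finite-state and bounded exponential-family codes it is $O(\sqrt{T\log T})$, provided each update also appends a fixed amount of background text.

## 1 Introduction

Hurwitz, Raff and Nicholas [13] proposed a simple online classifier, MDL-PA. It keeps one compression dictionary per class, predicts by shortest code length, and stores a sample only when the margin is too small. It computes no gradients and never subtracts anything from a model. Their guarantees concern an idealized projection update on streams in which every document has a single label. They do not cover the rule that is actually run, or overlapping classes.

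There are two reasons to doubt that this rule tolerates noise. A mislabelled document is almost always stored and a clean one seldom is, so the dictionaries are heavily biased samples. Moreover, each compressor fits only its own dictionary, and no part of the method optimizes a classification loss. *What does a margin-triggered compressor learn from noisy data, and can appending alone compete with a discriminative learner?*

We show that the bias has an exact description. It contains one defect, caused by unequal dictionary sizes. Once that is removed, the bias is what makes the learner discriminative.

Our contributions are:

**(1)** We determine the limit points of two-class MDL-PA on finite, noisy i.i.d. streams, for every compressor that is consistent for document frequencies (Theorem 1). For every positive margin, some stream with little noise drives its error to chance level (Corollary 1). With padding, its error tends to the Bayes error.

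**(2)** For phrase codes, we prove that a padded, append-only rule has hinge regret of optimal order on arbitrary streams with a fixed number of classes (Theorem 2). On documents that are not too short, it also competes with all Lempel-Ziv phrase-count classifiers, however large their dictionaries (Corollary 2).

**(3)** We extend the guarantee to Markov, finite-state and bounded exponential-family codes. On arbitrary streams this uses constant background text per update (Theorem 3). On nondegenerate, noisy two-class i.i.d. streams, a finite initial amount suffices to come within $O(\rho)$ of the best hinge risk, with high probability (Theorem 4).

Our compressors are count-based, and we make no claim about `zstandard` itself.

We review related work in §2 and find the limit of MDL-PA in §3. We define the padded algorithm for general codes in §4, prove its loss bounds in §5, and conclude in §6.

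## 2 Background and related work

**Compression-based classification.** Per-class compressors have long been used on text [4, 7]; see [14] for a survey. Ziv and Merhav [22] analyzed Lempel-Ziv classification for Markov sources, with training data that do not depend on the classifier. Kosoy [16] proves mistake bounds for a Lempel-Ziv predictor of the next symbol, which is a different task. A misspecified generative classifier trained on all the data can have larger limiting error than its discriminative counterpart [19].

**Training on errors.** Storing only difficult examples goes back to Hart [10], and its sensitivity to noise is well known [1]. Littlestone [17] studied mistake-driven Bayesian classifiers experimentally, and Littlestone and Mesterharm [18] analyzed a related variant of Winnow. Su et al. [21] add counts to a Bayesian network in proportion to the prediction error. We know of no earlier limit theorem under label noise, or hinge-regret bound, for margin-triggered counting with ordinary per-class codes.

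**Robust tests and online learning.** Least favourable pairs and clipped likelihood ratios are due to Huber [11]; see also [12]. Support vector machines have a similar description by closest points of reduced convex hulls [3]. We use the multiclass hinge loss of [6], for which Passive-Aggressive algorithms have relative loss bounds [5].

The $\sqrt T$ rate is familiar from online gradient descent. What is new here is that appending to compressors attains it. Our proofs use the Lyapunov method of stochastic approximation [2] and the potential method for linear learners [9] with a time-varying potential [20]. The local geometry in Theorems 3 and 4 is that of the Fisher kernel [15].

## 3 What MDL-PA learns from a noisy stream

Let $\mathcal X$ be a finite set of documents and let the labels be $+$ and $-$. A dictionary $D$ is a list of $|D|$ documents, in which $x$ occurs $N_D(x)$ times. A compressor assigns finite lengths $L_D(x)$, in nats, with $\sum_x e^{-L_D(x)}\le1$.

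We compare two costs for class $y$:

$$\text{plain: } L_{D^y}(x),\qquad\qquad \text{padded: } L_{D^y}(x)-\log(1+|D^y|).$$

The learner predicts the cheaper class. Its *margin* is the rival's cost minus the true class's cost. If the margin is below $\rho>0$, it appends the document to the true class's dictionary.

The plain rule is Algorithm 1 of [13]. To explain the other name, note that pointing to any occurrence of $x$ costs about $\log(|D|/N_D(x))$. Filling both dictionaries with blanks up to a common length removes $\log|D|$ from the comparison.

**Assumption 1** (Consistent compressor, noisy stream). *There is a sequence $\epsilon_m\to0$ such that $\big|e^{-L_D(x)}-N_D(x)/|D|\big|\le\epsilon_{|D|}$ for all nonempty $D$ and all $x$. The stream is i.i.d., and $\alpha_x=\Pr[x,+]$ and $\beta_x=\Pr[x,-]$ are positive for every $x$.*

The add-one code on whole documents is an example. The compressor may also depend on the order of its dictionary.

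Let $z_t=(a_t,b_t)$ list the document counts of $D^+$ and $D^-$ after $t$ rounds, divided by $t$. For $c>0$ define $z(c)=(a(c),b(c))$ and $g(c)$ by

$$a_x(c)=\min\{\alpha_x,\ e^\rho c\beta_x\},\qquad b_x(c)=\min\{\beta_x,\ e^\rho\alpha_x/c\},\qquad g(c)=\sum_x\big(a_x(c)-c\,b_x(c)\big).$$

The function $g$ is continuous and piecewise linear. It is positive near 0 and negative for large $c$. Its roots therefore form a nonempty finite union of compact intervals, possibly single points.

**Theorem 1** (Limit of margin-triggered compression). *Under Assumption 1, for every $\rho>0$, the following hold almost surely.*

*(i) Under the plain rule, every limit point of $z_t$ is $z(c)$ for a root $c$ of $g$. Along the corresponding subsequence,*

$$L_{D^-}(x)-L_{D^+}(x)\ \longrightarrow\ \max\Big\{-\rho,\ \min\Big\{\rho,\ \log\frac{\alpha_x}{c\beta_x}\Big\}\Big\}.\tag{1}$$

*If $g$ has finitely many roots, then $z_t$ converges.*

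*(ii) Under the padded rule, $z_t\to z(1)$. The fraction of mistakes tends to the Bayes error $\sum_x\min\{\alpha_x,\beta_x\}$, and the fraction of stored documents tends to*

$$\sum_x\min\big\{\alpha_x+\beta_x,\ (1+e^\rho)\min\{\alpha_x,\beta_x\}\big\}.$$

Proof in Appendix A.1. It rests on the following identity.

**Lemma 1** (The trigger has a potential). *For positive vectors $a,b$ with totals $A,B$, put*

$$\Phi=\sum_x\sqrt{a_xb_x}-e^{-\rho/2}\sqrt{AB},\quad c=A/B\qquad\text{(plain)},$$

$$\Phi=\sum_x\sqrt{a_xb_x}-e^{-\rho/2}\,\frac{A+B}2,\quad c=1\qquad\text{(padded)}.$$

*In both cases, with $f_x=\log\frac{a_x}{cb_x}$,*

$$\frac{\partial\Phi}{\partial a_x}=\frac{e^{-f_x/2}-e^{-\rho/2}}{2\sqrt c},\qquad \frac{\partial\Phi}{\partial b_x}=\frac{\sqrt c\,(e^{f_x/2}-e^{-\rho/2})}{2}.$$

*Proof.* Differentiate and use $\sqrt{b_x/a_x}=e^{-f_x/2}/\sqrt c$. □

Under exact frequency coding, $f_x$ and $-f_x$ are the margins of $(x,+)$ and $(x,-)$. So a sample is stored exactly when its partial derivative is positive. On average, this is a Frank–Wolfe step [8] for maximizing $\Phi$ subject to $0\le a\le\alpha$ and $0\le b\le\beta$. Padding replaces a geometric mean by an arithmetic mean, which makes $\Phi$ concave.

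### 3.1 Comparison with Huber's robust test

The limit (1) is a clipped likelihood ratio, as in Huber's test. Here the adversary deletes data, whereas Huber's adds it.

Fix a root $c$, and let $p,q$ be the normalizations of $a(c),b(c)$. Take any nonnegative $a'\le\alpha$ and $b'\le\beta$ with the same totals as $a(c),b(c)$, and let $p',q'$ be their normalizations. Then

$$\sum_x\min\{p'_x,\theta q'_x\}\le\sum_x\min\{p_x,\theta q_x\}\qquad\text{for all }\theta>0.$$

Indeed, for $|\log\theta|\le\rho$ we have

$$\min\{a_x(c),\theta c\,b_x(c)\}=\min\{\alpha_x,\theta c\beta_x\}\ge\min\{a'_x,\theta cb'_x\}.$$

For other $\theta$, the sum $\sum_x\min\{p_x,\theta q_x\}$ equals $\min\{1,\theta\}$, its largest possible value. Thus, for every prior at once, *the limiting dictionaries are the hardest pair to tell apart among all subsamples of their sizes*.

### 3.2 Little noise can drive the plain rule to chance

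The Bayes threshold is $c=1$. The plain rule instead takes its threshold from the ratio of its own dictionary sizes.

**Corollary 1** (Collapse). *For every $\rho>0$ and $\delta\in(0,1/4)$ there is a stream as in Assumption 1, with equally likely classes and Bayes error at most $2\delta$, with the following property. For every consistent compressor, the plain rule almost surely has*

$$\liminf_{T\to\infty}\frac{\#\text{mistakes in }T\text{ rounds}}{T}\ge\frac12-\delta.$$

Proof in Appendix A.2. Since the classes are equally likely, the same compressor trained on every sample would approach the Bayes error. The failure is therefore caused by the trigger.

## 4 Padded MDL-PA for general codes

A practical compressor cannot learn the frequency of every document. It models phrases or contexts, and its model is misspecified. We now allow such codes, with $K\ge2$ classes and any set of documents.

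**Phrase codes.** A fixed parser cuts $x$ into phrases from a list of $d$. Let $\phi(x)$ be the vector of their relative frequencies. A dictionary is summarized by a positive vector $a$ of size $m(a)=\sum_wa_w$, and copying phrase $w$ costs $\log(m(a)/a_w)$. The cost of $x$ per phrase is

$$\bar L_a(x)=\sum_w\phi_w(x)\log\frac{m(a)}{a_w}.$$

Words as phrases give multinomial naive Bayes. Fixed-length blocks give a dictionary code with fixed match length.

**Regular codes.** More generally, let $\phi$ be a bounded map into a finite-dimensional Euclidean space $E$. Let $m$ be a linear functional with $m(\phi(x))=1$. States lie in an open convex cone $\mathcal C$, on which $m>0$ and whose closure contains every $\phi(x)$. The normalized code length $\bar L_a(x)$ depends on $a$ only through $a/m(a)$.

We call the code *regular* if there is a smooth $F:\mathcal C\to\mathbb R$ with positive definite Hessian such that $\nabla^2F(sa)=\nabla^2F(a)/s$ for $s>0$, and

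$$\log m(a)-\bar L_a(x)=\langle\nabla F(a),\phi(x)\rangle+\text{a term independent of }a.\tag{2}$$

Appendix A.3 checks that the following are regular:

- phrase codes;
- finite-state codes that return to their start state after each document, including Markov models of any fixed order;
- maximum-likelihood codes of minimal exponential families with bounded statistics.

**Algorithm 1** Padded MDL-PA

> **Parameters:** margin $\rho>0$; background text $\phi_0\in\mathcal C$ with $m(\phi_0)=1$; primer weight $\kappa>0$; filler weight $\lambda\ge0$.
>
> Set $a^y\leftarrow\kappa\phi_0$ for every class $y$. In round $t$:
>
> 1. Compute $s_t(y)=\log m(a^y)-\bar L_{a^y}(x_t)$ and predict a class of largest score.
> 2. Receive $y_t$. Let $r_t$ maximize $s_t(y)$ over $y\ne y_t$, and put $\gamma_t=s_t(y_t)-s_t(r_t)$.
> 3. If $\gamma_t<\rho$, add $2\phi(x_t)$ to $a^{y_t}$ and add $\phi(x_t)$ to $a^y$ for each $y\notin\{y_t,r_t\}$. In that case also add $\lambda\phi_0$ to every state.

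Suppose $K=2$, $\lambda=0$ and all documents have equally many coded symbols. Then this is the rule of [13] with padding and a common initial dictionary, and the factor 2 merely rescales $\kappa$. In general, each stored copy has unit weight. With more classes, the copies given to the other classes lower the rival's relative score without removing anything from its dictionary.

## 5 Theoretical analysis

Let $\mathcal U$ be the set of update rounds up to time $T$, and let $U=|\mathcal U|$. Write $\phi_t=\phi(x_t)$ for $t\ge1$. The learner's hinge loss, and that of a linear classifier $v=(v^y)_y$, are

$$\widehat H_T=\sum_{t\le T}\Big(1-\frac{\gamma_t}\rho\Big)_+,\qquad H_T(v)=\sum_{t\le T}\max_{y\ne y_t}\big(1-\langle v^{y_t}-v^y,\phi_t\rangle\big)_+.$$

The number of mistakes is at most $\widehat H_T$. By (2), the comparators include every choice of one code per class from the family, with any scale and any class offsets.

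Our potential measures how far apart the dictionaries are:

$$\Psi=\sum_yF(a^y)-KF(\bar a),\qquad \bar a=\frac1K\sum_ya^y.$$

We write $\Psi_t$ for its value after round $t$, so $\Psi_0=0$.

**Lemma 2** (Potential increment). *In an update round, move all states linearly from their old to their new values as $\tau$ runs from 0 to 1. Put $h(a)=\langle\nabla F(a),\phi_t+\lambda\phi_0\rangle$. Then $d\Psi/d\tau=\gamma(\tau)+J(\tau)$, where*

$$\gamma(\tau)=\langle\nabla F(a^{y_t})-\nabla F(a^{r_t}),\phi_t\rangle,\qquad J(\tau)=\sum_yh(a^y)-Kh(\bar a).$$

*Moreover $\gamma(0)=\gamma_t$, and $J\le0$ if $h$ is concave on a convex set containing the states.*

*Proof.* The mean $\bar a$ has velocity $\phi_t+\lambda\phi_0$. The velocity of $a^y$ exceeds this by $(1[y=y_t]-1[y=r_t])\phi_t$. Apply the chain rule, (2) and Jensen's inequality. □

**Lemma 3** (From potential to loss). *Suppose that at time $T$, for some numbers $R$ and $W$,*

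$$\Psi_T\le\sum_{t\in\mathcal U}\gamma_t+R,\tag{3}$$

$$\eta\sum_y\langle v^y,a^y-\bar a\rangle\le\Psi_T+\eta^2W\quad\text{for all }\eta>0.\tag{4}$$

*Then, for all $\eta>0$,*

$$\widehat H_T\le H_T(v)+\frac R\rho+\rho W,\qquad U\le H_T(v)+\frac{\rho U+R}\eta+\eta W.$$

*Proof.* We have $a^y-\bar a=\sum_{t\in\mathcal U}(1[y=y_t]-1[y=r_t])\phi_t$. The left side of (4) is therefore

$$\eta\sum_{t\in\mathcal U}\langle v^{y_t}-v^{r_t},\phi_t\rangle\ge\eta\,(U-H_T(v)).$$

Together with (3), this gives $\sum_{t\in\mathcal U}(\eta-\gamma_t)\le\eta H_T(v)+R+\eta^2W$. For the first claim take $\eta=\rho$, noting that passive rounds have zero loss. For the second use $\gamma_t<\rho$ on $\mathcal U$. □

**Theorem 2** (Phrase codes on arbitrary streams). *Run Algorithm 1 with a phrase code, uniform $\phi_0$ and $\lambda=0$. Let $v$ satisfy $|v^y_w-v^{y'}_w|\le V$ for all $w,y,y'$. On every stream,*

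$$\widehat H_T\le H_T(v)+\frac{Kd}\rho\log\Big(1+\frac U\kappa\Big)+\frac{\rho KV^2}8\,(U+\kappa).$$

*In particular, $\kappa=T$ and $\rho=2\sqrt{d/T}/V$ give*

$$\widehat H_T\le H_T(v)+KV\sqrt{dT}.$$

*With these parameters and fixed $K,V,d$, also $U\le H_T(v)+O(T^{3/4})$.*

*Proof.* Here $F(a)=\sum_w(a_w\log a_w-a_w)$. The function $h(a)=\sum_w\phi_{t,w}\log a_w$ is concave, so $J\le0$.

During an update the rival's state is fixed, no coordinate decreases, and $\phi_{t,w}\le1$. Hence $\gamma(\tau)-\gamma_t$ is at most that round's increase in $\sum_{y,w}\log a^y_w$. The $Kd$ coordinates start at $\kappa/d$ and finish with total $K(\kappa+U)$. Telescoping and Jensen's inequality give (3) with $R=Kd\log(1+U/\kappa)$.

Put $n_w=\sum_ya^y_w$ and $\pi_w(y)=a^y_w/n_w$, and let $\pi_0$ be uniform on the classes. Then $\Psi_T=\sum_wn_wD_{\rm KL}(\pi_w\|\pi_0)$. The variational formula for relative entropy and Hoeffding's lemma give

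$$\eta\sum_y\big(\pi_w(y)-\pi_0(y)\big)v^y_w\le D_{\rm KL}(\pi_w\|\pi_0)+\frac{\eta^2V^2}8.$$

Multiplying by $n_w$ and summing gives (4) with $W=KV^2(\kappa+U)/8$. Now apply Lemma 3. The last two claims use $U\le T$, and the last uses $\eta=T^{-1/4}$. □

The order $\sqrt{dT}$ cannot be improved by any online learner, by the usual random-label argument. Take $K=2$, $V=1$ and $d\mid T$, and present each one-phrase document $T/d$ times with fair random labels. Any learner has expected hinge loss at least $T$. The best comparator has loss $T-\sum_w|S_w|$, where $S_w$ is the sum of the $\pm1$ labels of phrase $w$. By Khintchine's inequality, the expected regret is at least $\sqrt{dT/2}$.

Theorem 2 also gives a comparison with Lempel-Ziv classifiers. Let documents be strings over a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. For a string $D$ containing every letter, let $\mathrm{lz}(x|D)$ be the least number of substrings of $D$ whose concatenation is $x$. Let $H_T^{\rm lz}$ be the hinge loss of the class scores $-V\,\mathrm{lz}(x|D^y_\star)/|x|$.

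**Corollary 2** (Competing with all Lempel-Ziv dictionaries). *Let $\ell=\lfloor\frac12\log_{|\Sigma|}T\rfloor\ge1$, and suppose every document has at least $\ell^2$ letters. Cut documents into blocks of length $\ell$, the last possibly shorter, and tune Algorithm 1 as in Theorem 2. Then, simultaneously for all dictionaries $(D_\star^y)_y$ of any size,*

$$\widehat H_T\le H^{\rm lz}_T+2VT/\ell+2KVT^{3/4}.$$

Proof in Appendix A.4.

For a context model, $h$ need not be concave when $\lambda=0$, because context counts appear in denominators. A constant amount of filler restores concavity.

**Theorem 3** (Regular codes on arbitrary streams). *For every regular code and background $\phi_0$, there are constants $\lambda$ and $C$ such that Algorithm 1 with $\kappa=\lambda$ satisfies, for every $K$, $\rho$, stream and $v$,*

$$\widehat H_T\le H_T(v)+\frac{C\log(U+1)}\rho+C\rho\,(U+1)\sum_y\|v^y\|^2.$$

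*With $\rho=\sqrt{(\log T)/T}$, the regret against any bounded set of comparators is $O(\sqrt{T\log T})$.*

Proof in Appendix A.5.

On a stochastic stream, the noise itself keeps the two dictionaries close, and no filler is needed.

**Theorem 4** (Regular codes on noisy i.i.d. streams). *Fix a regular code and background, with $K=2$ and $\lambda=0$. Let the stream be i.i.d. with $\Pr[y\mid x]\ge\nu>0$ for both labels. Suppose $\phi(x)$ is not almost surely contained in a proper subspace of $E$. Let $H^\star$ be the least expected hinge loss of a linear classifier.*

*There are $C,\rho_0>0$ such that, for all $\rho\le\rho_0$ and $\delta>0$, and all sufficiently large $\kappa$, with probability at least $1-\delta$,*

$$\limsup_{T\to\infty}\frac{\widehat H_T}T\le H^\star+C\rho,\qquad \limsup_{T\to\infty}\frac UT\le H^\star+C\sqrt\rho.$$

Proof in Appendix A.6. The data need not come from the compressor's model family.

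## 6 Conclusion

On finite noisy streams, the margin trigger fills two consistent compressors with the subsamples that are hardest to distinguish. Without padding, it also chooses a decision threshold, and this can reduce it to guessing. With padding, those compressors reach the Bayes error, and the misspecified codes of §4 compete with the best linear classifier in their own statistics. Choosing what to append is thus enough to train a generative code on the loss of a support vector machine.

## References

[1] D. Aha, D. Kibler and M. Albert. Instance-based learning algorithms. *Machine Learning*, 6, 1991.

[2] M. Benaïm, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44, 2005.

[3] K. Bennett and E. Bredensteiner. Duality and geometry in SVM classifiers. *ICML*, 2000.

[4] A. Bratko, G. Cormack, B. Filipič, T. Lynam and B. Zupan. Spam filtering using statistical data compression models. *JMLR*, 7, 2006.

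[5] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz and Y. Singer. Online passive-aggressive algorithms. *JMLR*, 7, 2006.

[6] K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2, 2001.

[7] E. Frank, C. Chui and I. Witten. Text categorization using compression models. *Data Compression Conference*, 2000.

[8] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

[9] A. Grove, N. Littlestone and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43, 2001.

[10] P. Hart. The condensed nearest neighbor rule. *IEEE Transactions on Information Theory*, 14, 1968.

[11] P. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 36, 1965.

[12] P. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1, 1973.

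[13] J. Hurwitz, E. Raff and C. Nicholas. Online minimum description length passive-aggressive algorithms. *NeurIPS*, 2026.

[14] J. Hurwitz, E. Raff and C. Nicholas. An introduction to compression-based machine learning. arXiv:2609.21309, 2026.

[15] T. Jaakkola and D. Haussler. Exploiting generative models in discriminative classifiers. *NIPS*, 1998.

[16] V. Kosoy. Stringological sequence prediction I: efficient algorithms for predicting highly repetitive sequences. arXiv:2603.26852, 2026.

[17] N. Littlestone. Comparing several linear-threshold learning algorithms on tasks involving superfluous attributes. *ICML*, 1995.

[18] N. Littlestone and C. Mesterharm. An apobayesian relative of Winnow. *NIPS*, 1996.

[19] A. Ng and M. Jordan. On discriminative vs. generative classifiers. *NIPS*, 2001.

[20] F. Orabona, K. Crammer and N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 99, 2015.

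[21] J. Su, H. Zhang, C. Ling and S. Matwin. Discriminative parameter learning for Bayesian networks. *ICML*, 2008.

[22] J. Ziv and N. Merhav. A measure of relative entropy between individual sequences with application to universal classification. *IEEE Transactions on Information Theory*, 39, 1993.

## A Proofs

### A.1 Proof of Theorem 1

We treat both rules together. Index coordinates by pairs $i=(x,y)$, and write $\mu=(\alpha,\beta)$ and $\mu_*=\min_i\mu_i$. Let $\sigma_{t,i}\in\{0,1\}$ indicate that pair $i$ would trigger an update in round $t$. It is determined by the past, so the martingale strong law gives

$$t\,z_{t,i}=\mu_i\sum_{s\le t}\sigma_{s,i}+o(t).\tag{5}$$

In particular, every limit point satisfies $z\le\mu$.

**Step 1: all counts grow linearly.** The margins of $(x,+)$ and $(x,-)$ are opposite, so at least one triggers. Hence $\liminf(a_{t,x}+b_{t,x})\ge\mu_*$ for each $x$.

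We use the following consequence of (5). Let $I$ be a set of pairs and $0<\epsilon\le\mu_*$. Suppose that, for large $t$, some pair in $I$ would trigger whenever $\sum_{i\in I}z_{t,i}\le\epsilon$. Then $\liminf\sum_{i\in I}z_{t,i}\ge\epsilon$. To see this, apply (5) from the last time the sum exceeded $\epsilon$, or from the time the supposition starts to hold if that is later.

Suppose $t$ is large and $|D^-|\le\mu_*t/4$. Then $|D^+|\ge\mu_*t/2$, so consistency and Kraft's inequality give

$$\sum_xe^{-L_{D^+}(x)}>e^{-\rho}\ge e^{-\rho}\sum_xe^{-L_{D^-}(x)}.$$

Thus some $(x,-)$ has plain margin below $\rho$. Its padded margin is smaller still, because $|D^+|>|D^-|$. It follows that $\liminf|D^-|/t\ge\mu_*/4$, and likewise for $D^+$.

Now suppose $a_{t,x}\le\epsilon\le\mu_*/4$ with $t$ large. Then $b_{t,x}\ge\mu_*/2$, so

$$e^{-L_{D^-}(x)}\ge\mu_*/2-o(1),\qquad e^{-L_{D^+}(x)}\le5\epsilon/\mu_*+o(1).$$

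The ratio of dictionary sizes is bounded in terms of $\mu_*$. For a small enough deterministic $\epsilon$, the pair $(x,+)$ therefore triggers under either rule. Hence $\liminf a_{t,x}\ge\epsilon$, and the same holds for $b_{t,x}$.

So $z_t$ eventually stays in a deterministic compact box in the open positive orthant. By consistency, the actual margins are $\pm f_x(z_t)+o(1)$.

**Step 2: stationary points.** Define the continuous function

$$\Gamma(z)=\sum_i\big[\mu_i(\partial_i\Phi(z))_+-z_i\,\partial_i\Phi(z)\big].$$

For $0<z\le\mu$, every summand is nonnegative. Call such a $z$ *stationary* if $\Gamma(z)=0$. This means that $\partial_i\Phi\ge0$ for all $i$, with equality whenever $z_i<\mu_i$. By Lemma 1, it is equivalent to

$$a_x=\min\{\alpha_x,e^\rho cb_x\},\qquad b_x=\min\{\beta_x,e^\rho a_x/c\}\qquad\text{for all }x.$$

We cannot have both $a_x<\alpha_x$ and $b_x<\beta_x$, as this would force $e^{2\rho}=1$. Substituting whichever equality holds gives $z=z(c)$. Conversely, $z(c)$ solves these equations.

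For the padded rule, the only stationary point is therefore $z(1)$. For the plain rule, the stationary points are the $z(c)$ with $c=A/B$, that is, with $g(c)=0$.

Along an interval of roots, $z(c)$ is piecewise smooth. Any coordinate with nonzero velocity is below its cap $\mu_i$, so its partial derivative vanishes. Hence $\Phi$ is constant on the interval, and it takes only finitely many values at stationary points.

**Step 3: convergence.** Lemma 1 and Step 1 give $\sigma_{t+1,i}\,\partial_i\Phi(z_t)=(\partial_i\Phi(z_t))_++o(1)$. Also, $z_{t+1}-z_t=(e_{t+1}-z_t)/(t+1)$, where $e_{t+1}$ is the unit vector of the stored pair, or zero. Taylor's formula yields

$$\Phi(z_{t+1})-\Phi(z_t)=\frac{\Gamma(z_t)+o(1)+\xi_{t+1}}{t+1}.\tag{6}$$

Here the $\xi_t$ are bounded martingale differences, set to zero outside the box of Step 1. The series $\sum_t\xi_t/t$ converges almost surely.

Suppose $\Phi(z_t)$ does not converge. Choose a closed interval of positive length, strictly between its lower and upper limits, that contains no stationary value. By compactness, $\Gamma(z_t)$ is bounded below by a positive constant at all late times when $\Phi(z_t)$ lies in this interval. By (6), the interval cannot be crossed downward at late times. This is a contradiction, so $\Phi(z_t)$ converges.

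Suppose a limit point $z$ has $\Gamma(z)>0$. Steps have size $O(1/t)$. So there are $\epsilon>0$ and infinitely many $t$ such that $\Gamma(z_s)\ge\Gamma(z)/2$ throughout $t\le s\le(1+\epsilon)t$. By (6), each late stretch of this kind raises $\Phi$ by a fixed amount, contradicting convergence.

Thus all limit points are stationary. Their set is connected, since the sequence is bounded and its steps tend to zero. If there are finitely many stationary points, $z_t$ therefore converges.

Finally, $f_x(z(c))$ equals the right side of (1), which proves (i). Under the padded rule, every $x$ with $\alpha_x\ne\beta_x$ eventually receives its Bayes label, and for other $x$ both labels are optimal. The martingale strong law gives the error rate. Summing the coordinates of $z(1)$ gives the storage rate. □

### A.2 Proof of Corollary 1

Use documents $u,u',w_1,\dots,w_N$, and put $\alpha=P/2$ and $\beta=Q/2$. With $\epsilon=\delta e^{-\rho}/2$, set

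$$P(u')=\delta,\quad P(w_j)=\epsilon^j,\qquad Q(u)=\delta,\quad Q(u')=e^{-\rho}\delta^2,\quad Q(w_j)=q.$$

Choose $P(u)$ and $q$ to make both totals 1, and take $N>2/((e^\rho-1)Q(u'))$.

Since $\sum_{j\ge1}\epsilon^j\le\delta e^{-\rho}$, we have $P(u)\ge1-2\delta$. Also $0<q\le1/N$. Predicting $+$ exactly on $u$ and $u'$ has error at most $2\delta$.

Let $0<c\le P(u)/Q(u)$, so that $c\le1/\delta$. We have

$$2g(c)=\sum_x\big[\min\{P(x),e^\rho cQ(x)\}-\min\{cQ(x),e^\rho P(x)\}\big].$$

Every term with $P(x)\ge cQ(x)$ is nonnegative, including that of $u$. The term of $u'$ equals $(e^\rho-1)cQ(u')$.

Among the $w_j$ with $\epsilon^j<cq$, the first contributes at least $-cq$. The others together contribute at least $-e^\rho cq\sum_{j\ge1}\epsilon^j\ge-cq$. Therefore

$$2g(c)\ge c\big[(e^\rho-1)Q(u')-2/N\big]>0.$$

So the compact set of roots lies strictly above $P(u)/Q(u)$. By (1), the learner eventually always predicts $-$ on $u$. The pair $(u,+)$ has frequency $P(u)/2\ge1/2-\delta$. □

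### A.3 Examples of regular codes

For phrase codes, take $F(a)=\sum_w(a_w\log a_w-a_w)$ on the positive orthant.

For finite-state codes, fix a strongly connected deterministic automaton. Each document, with its end marker, traces a closed walk from the start state. Let $\phi(x)$ list the relative edge frequencies of this walk. Let $E$ be the space of circulations, $\mathcal C$ the positive ones, and $m(a)=\sum_ea_e$.

Write $a_s$ for the total on edges leaving state $s$, and $s(e)$ for the origin of edge $e$. That edge costs $\log(a_{s(e)}/a_e)$. Then (2) holds for the cost per symbol, with

$$F(a)=\sum_ea_e\log\frac{a_e}{a_{s(e)}}+m(a)\log m(a)-m(a).$$

The Hessian in direction $u\in E$ is

$$\sum_e\frac{u_e^2}{a_e}-\sum_s\frac{u_s^2}{a_s}+\frac{m(u)^2}{m(a)}.$$

By Cauchy–Schwarz it is nonnegative. It vanishes only if $u_e=u_{s(e)}a_e/a_{s(e)}$ for all $e$ and $m(u)=0$. In that case $(u_s)$ is invariant for an irreducible chain, because $u$ is a circulation. So it is a multiple of $(a_s)$, and $m(u)=0$ forces $u=0$.

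For a minimal exponential family with bounded statistic $S$ and log-partition function $\psi$, put $\phi=(S,1)$. A state $(s,m)$, with $s/m$ in the interior of the convex support of $S$, codes with the member of mean $s/m$. Take

$$F(s,m)=m\psi^*(s/m)+m\log m-m,$$

where $\psi^*$ is the convex conjugate. Its gradient is $(\theta,\log m-\psi(\theta))$, with $\theta$ the natural parameter, which gives (2). The Hessian of the first term is positive semidefinite and vanishes only in the radial direction. The Hessian of $m\log m$ is positive in that direction.

In all three cases, the scaling of the Hessian is immediate. □

### A.4 Proof of Corollary 2

There are $d\le2|\Sigma|^\ell\le2\sqrt T$ possible blocks. Put $v_w^y=-V\,\mathrm{lz}(w|D^y_\star)/\ell$. This lies in $[-V,0]$, so Theorem 2 gives $\widehat H_T\le H_T(v)+2KVT^{3/4}$.

Let $x$ have blocks $w_1,\dots,w_n$, where $n\ge\ell$. Parses of the blocks concatenate to a parse of $x$. Conversely, cutting a parse of $x$ at the block boundaries adds at most $n-1$ pieces. Hence

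$$0\le\sum_j\mathrm{lz}(w_j|D)-\mathrm{lz}(x|D)\le n-1.$$

We also have $\mathrm{lz}(x|D)\le|x|$ and $0\le n\ell-|x|\le\ell$. Together these give

$$-\frac1n\le\frac1{n\ell}\sum_j\mathrm{lz}(w_j|D)-\frac{\mathrm{lz}(x|D)}{|x|}\le\frac1\ell.$$

So each score $\langle v^y,\phi(x)\rangle$ is within $V/\ell$ of the Lempel-Ziv score. Therefore $H_T(v)\le H_T^{\rm lz}+2VT/\ell$. □

### A.5 Proof of Theorem 3

Differentiating $\nabla^2F(s\phi_0)=\nabla^2F(\phi_0)/s$ at $s=1$ gives

$$\nabla^3F(\phi_0)[\phi_0,\cdot,\cdot]=-\nabla^2F(\phi_0),$$

which is negative definite. By continuity, there is a closed ball $N\subset\mathcal C$ around $\phi_0$, within the slice $m=1$, such that $\nabla^3F(a)[\xi,\cdot,\cdot]$ is negative definite for all $a,\xi\in N$. By scaling, this holds for all $a,\xi$ in the convex cone $\mathcal C'$ of positive multiples of $N$.

Every state, including those partway through an update, is a combination of $\phi_0$ and document statistics. The total weight of the documents is at most $2/\lambda$ times that of $\phi_0$. The same is true of $\phi_t+\lambda\phi_0$. Since $\phi$ is bounded, a large enough fixed $\lambda$ puts all these vectors in $\mathcal C'$. Thus $h$ is concave on $\mathcal C'$, and $J\le0$.

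On $\mathcal C'$, the eigenvalues of $\nabla^2F(a)$ lie between two positive constant multiples of $1/m(a)$. During the $j$th update, all sizes are at least $\lambda j$ and every state moves a bounded distance. Hence $\gamma(\tau)\le\gamma_t+C/j$, and (3) holds with $R=C\log(U+1)$ after enlarging $C$.

All sizes are at most $(\lambda+2)(U+1)$, and $\sum_y(a^y-\bar a)=0$. Taylor's formula at $\bar a$ therefore gives

$$\Psi_T\ge\frac{\sum_y\|a^y-\bar a\|^2}{C(U+1)}.$$

Young's inequality gives (4) with $W=C(U+1)\sum_y\|v^y\|^2$. Apply Lemma 3. □

### A.6 Proof of Theorem 4

Constants below depend only on the code, the background and the law of the stream. The symbol $\asymp$ denotes equality up to such constants.

The spanning assumption gives $c_0>0$ with $\mathbb E|\langle w,\phi(x)\rangle|\ge c_0\|w\|$ for all $w$. So the hinge risk of $v$ is at least $\nu c_0\|v^+-v^-\|$, and a minimizer $v_\star$ exists. Also $\bar\phi=\mathbb E\phi(x)$ lies in $\mathcal C$. Otherwise, a nonzero supporting functional of the cone would vanish on $\phi(x)$ almost surely.

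**Step 1: the mean state stays in a compact set.** Given the past and $x_t$, a mistake has probability $p_t\ge\nu$. Using extra randomness, mark a mistaken round with probability $\nu/p_t$, and let $\chi_t$ indicate a mark. The vectors $\chi_t\phi_t$ are then i.i.d. with mean $\nu\bar\phi$, and every marked round is an update.

Put $n_t=\kappa+t$ and $e_t=n_t^{-1}\sum_{s=1}^t(\chi_s\phi_s-\nu\bar\phi)$. Then

$$\frac{\bar a_t}{n_t}=\frac{\kappa\phi_0+t\nu\bar\phi}{n_t}+e_t+u_t,$$

where $u_t$ lies in $N_0=\{u\in\overline{\mathcal C}:\|u\|\le\sup_x\|\phi(x)\|\}$.

The first term lies on the segment from $\phi_0$ to $\nu\bar\phi$. Choose $\epsilon_0>0$ so that the closed $3\epsilon_0$-neighbourhood of this segment lies in $\mathcal C$. Its sum with $N_0$ is a compact convex set $N\subset\mathcal C$.

Let $\omega_t=\|a_t^+-\bar a_t\|/n_t$. For an $\epsilon\le\epsilon_0$ fixed below, call $t$ *good* if $\|e_t\|\le\epsilon$ and $\omega_t\le\epsilon$. For large $\kappa$, the states at a good time $t$, and throughout the next round, lie in $n_tN$.

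**Step 2: drift at good times.** Put $w_t=\nabla F(a_t^+)-\nabla F(a_t^-)$. On $n_tN$, the Hessian of $F$ has eigenvalues $\asymp1/n_t$, and its third derivative is $O(1/n_t^2)$. Hence

$$\Psi_t\asymp n_t\omega_t^2,\qquad \|w_t\|\asymp\omega_t.\tag{7}$$

In Lemma 2, $J$ is now a symmetric second difference of $h$, so $J\le C\omega_t^2+C/n_t$. Also $\gamma(\tau)\le\gamma_{t+1}+C/n_t$. Writing $G_{t+1}=\gamma_{t+1}1[\gamma_{t+1}<\rho]$, we obtain

$$\Psi_{t+1}-\Psi_t\le G_{t+1}+C_1\omega_t^2+C_1/n_t.\tag{8}$$

Given the past and $x_{t+1}$, the margin equals $-|\langle w_t,\phi_{t+1}\rangle|$ with probability at least $\nu$. The positive part of $G_{t+1}$ is at most $\rho$. So for some $c_1>0$,

$$\mathbb E[G_{t+1}\mid\text{past}]\le\rho-c_1\omega_t.$$

Fix $\epsilon\le\epsilon_0$ with $C_1\epsilon\le c_1/2$. Take $\rho\le1$ and $\kappa\ge\max\{1,C_1\}/\rho^2$. The conditional mean of the right side of (8) is then at most

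$$2\rho-c_1\omega_t/2.\tag{9}$$

**Step 3: all times are good.** Let $M_t$ be the sum of $G_{s+1}-\mathbb E[G_{s+1}\mid\text{past}]$ over good times $s<t$. This martingale has bounded increments. For large $\kappa$, with probability at least $1-\delta$,

$$\|e_t\|\le\epsilon\quad\text{and}\quad|M_t|\le\rho^2n_t\qquad\text{for all }t.$$

The first bound follows from the strong law. For the second, Azuma's inequality bounds the failure probability by $\sum_t2\exp(-\rho^4(\kappa+t)/C)$. We work on this event.

Suppose times $0,\dots,t-1$ are good. Let $s<t$ be the last of them with $\omega_s<4\rho/c_1$. It exists because $\omega_0=0$. The bound (9) is at most $2\rho$ at time $s$, and it is nonpositive at times $s+1,\dots,t-1$. Summing (8) and using (7),

$$\Psi_t\le\Psi_s+2\rho+M_t-M_s\le C\rho^2n_t.$$

The states at time $t$ lie in $n_{t-1}N$, so (7) also applies at $t$ and gives $\omega_t\le C\rho$. For small enough $\rho_0$, this is at most $\epsilon$. By induction, all times are good and $\omega_t\le C\rho$ throughout.

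Summing (8) now gives (3) with $R=C\rho^2n_T$. By (7) and Young's inequality, (4) holds for $v_\star$ with $W=Cn_T$. Lemma 3, with $\eta=\sqrt\rho$ in its second bound, yields

$$\widehat H_T\le H_T(v_\star)+C\rho\,n_T,\qquad U\le H_T(v_\star)+C\sqrt\rho\,n_T.$$

Divide by $T$ and use $H_T(v_\star)/T\to H^\star$. □

## B Limitations

Greedy Lempel-Ziv programs are not shown to be consistent or regular in our sense. In Corollary 2, Lempel-Ziv dictionaries are the competitors, while the learner uses a phrase code.

Theorem 1 concerns two classes and finitely many documents. It gives no convergence rate, and it does not say which root is selected when there are several. The stream in Corollary 1 depends on the margin.

Theorems 2–4 bound online hinge loss. They do not bound the test error of the final dictionaries, or the regret in zero-one loss. The constants in Theorems 3 and 4 come from compactness and may be large for high-order context models.
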